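\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}

\begin{document}

\title{Fountain Codes with Linear-Size Decoders and Random-Code Overhead for Distributed Computing with Attacked Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server shares matrix-vector products among $n$ workers, $L$ of which are unreliable. MDS codes need only $L$ redundant workers, whereas sparse codes offer linear decoding cost. This work obtains both properties, provided that the attacked workers are chosen independently of the code. Over any finite field of fixed characteristic, a random fountain code is constructed with two features: (i) $k$ symbols are encoded with $O(k)$ operations plus $O(1)$ per output, and (ii) any fixed set of at least $k$ outputs is decoded by a program of $O(k)$ operations, with failure probability at most that of a dense random linear code plus $k^{-\beta}$, for any fixed $\beta$. Thus, over a large field, exactly $k$ outputs suffice with high probability. The program is prepared once per set of outputs, in time $O((k\log k)^{3/2})$. Over arbitrary finite fields, the same holds with any positive constant in place of $k^{-\beta}$. Symbols can be single field elements. The main tool is a square random matrix, with at most four non-zero entries per row, that is typically triangular apart from $O(\sqrt{k})$ rows and columns.
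\end{abstract}

\section{Introduction}
Coding allows a server to finish a distributed computation although some of its workers return wrong results~\cite{solanki,tang,jain}. The server has to find these workers, and then to recover every product from the results of the others. The second step is erasure decoding, and it is repeated for as long as the system runs. Two properties of the code therefore matter: (i) \emph{Redundancy}: if $L$ workers are unreliable, then $L$ additional workers should be enough; and (ii) \emph{Decoding cost}: the work of the server should be proportional to the length of the product. MDS codes have the first property. Jain, Cardone and Mohajer~\cite{jain} obtained the second from sparse codes based on group testing. They use $\Theta(L\log(n)/\alpha)$ redundant workers out of $n$, where $\alpha$ is the probability of an attack.

In this work, we show that one code can have both properties. The underlying question is that of the ideal digital fountain~\cite{byers}: can $k$ symbols be recovered from $k$ coded symbols, with a constant number of operations per symbol? Reed--Solomon codes have no overhead, and their fast decoders use $O(n\log n)$ operations~\cite{lin}. The recent faster Fourier transform over $\mathbb{C}$~\cite{dft} is still superlinear. Superconcentrators give MDS codes with linear-size encoders, but the reconstruction in~\cite{li} inverts a general matrix. LT codes need $O(\sqrt{k}\log^2 k)$ additional symbols and $O(k\log k)$ operations~\cite{lt}. The linear-time codes of~\cite{alon,tornado,raptor} need $\epsilon k$ additional symbols, and their cost per symbol grows as $\epsilon\to0$. This cost was made independent of $\epsilon$ in~\cite{psu,ara} and, for rateless codes, in~\cite{sakata}. Those results concern the relative overhead, and do not give a bounded number of additional symbols.

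The closest work is RaptorQ~\cite{raptorq}. It is designed to behave like a dense random code while solving a dense system of order only about $\sqrt{k}$. Its performance is supported by simulations and finite-length computations~\cite{raptorq,lazaro}. We take its architecture, namely a sparse precode, permanently inactive symbols, and a few dense checks over a larger field. Our sparse part is different, and is built so that this behavior can be proved for all $k$. To the best of our knowledge, no fountain code was previously proved to combine a bounded overhead with $O(k)$ decoding operations.

This work makes three contributions: (i) we construct a sparse square matrix that is triangular apart from $O(\sqrt{k\log(1/\delta)})$ rows and columns with probability $1-\delta$ (Section~\ref{sec:code}); (ii) from it, we obtain a fountain code that, on each fixed set of outputs, is as reliable as a dense random code up to an additive $\delta$, and has a linear-size decoder if $\delta$ is constant, or if $\delta$ is inverse polynomial and the characteristic is fixed (Section~\ref{sec:code}); and (iii) for large fields of fixed characteristic and attacks whose locations do not depend on the code, we give a distributed scheme with exactly $L\le n/2$ redundant workers and linear amortized cost at the server (Section~\ref{sec:scheme}).

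\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\log$ is in base~$2$. The field $\F$ has $q$ elements, characteristic $p$ and prime subfield $\F_p$. A matrix is called triangular if it becomes so after its rows and columns are permuted.

\section{System Model}\label{sec:model}
We use the setting of~\cite{jain}. In each time-slot $t\in[T]$, the server needs $\mathbf{B}\mathbf{v}_t$, where $\mathbf{B}\in\F^{r\times c}$ and $\mathbf{v}_t\in\F^{c}$. Worker $w\in[n]$ stores $\mathbf{W}^{(w)}\in\F^{s\times c}$, where $s=r/k$ is a positive integer. There is a set $\cL$ of $L$ unreliable workers, and those in $\cL_t\subseteq\cL$ are attacked in time-slot $t$. Worker $w$ returns
\begin{equation}\label{eq:answer}
\tilde{\mathbf{a}}_t^{(w)}=\mathbf{W}^{(w)}\mathbf{v}_t+\mathbf{z}_t^{(w)},
\end{equation}
where $\mathbf{z}_t^{(w)}\ne\mathbf{0}$ exactly when $w\in\cL_t$. If $\mathbf{B}$ has rank $r$, then the results of the reliable workers can determine every product only if $k\le n-L$.

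The sets $\cL_t$ are arbitrary, but independent of the random choices of the server. This includes the model of~\cite{jain}, where $\cL$ is fixed in advance and its members are attacked independently with probability $\alpha$. The noise vectors may be chosen jointly and with knowledge of the code. As in~\cite{tang}, and unlike in~\cite{jain}, the server holds secret verification keys. These are independent of the code, the data and the noise.

An \emph{operation} forms a linear combination, with constant coefficients from $\F$, of two symbols that are already available. A \emph{program} is a sequence of operations. It can be run on vectors of length $s$, at $s$ times the cost. A decoding program depends on which workers are used, but not on their results. We therefore state separately its size, which is paid in every time-slot, and the time to prepare it, which is paid once. Time counts field and index operations.

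\section{A Fountain Code with Linear-Size Decoders}\label{sec:code}
A linear fountain code is a random infinite sequence of linear forms in $k$ message symbols, whose values are the \emph{outputs}. The usual benchmark is the dense code, whose forms are independent and uniform. A fixed set of $k+e$ of its outputs fails to determine the message with probability
\begin{equation}\label{eq:dense}
P_e:=1-\prod_{i=e+1}^{k+e}\left(1-q^{-i}\right)<\frac{q^{-e}}{q-1}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\beta>0$. Let $\F$ be any finite field, $k\ge2$ and $k^{-\beta}\le\delta\le1/2$, and set
\[
\Lambda:=1+\frac{\log(1/\delta)}{\max\{1,\log_p k\}}.
\]
There is a linear fountain code over $\F$ with the following properties, where the implied constants depend only on $\beta$.
\begin{enumerate}
\item After $O(\Lambda k)$ operations on the message, each output takes $O(1)$ operations.
\item For every $e\ge0$ and every fixed set $\cJ$ of $k+e$ positions, with probability at least $1-P_e-\delta$ a program of $O(\Lambda k)$ operations that recovers every message from the outputs in $\cJ$ is found, in time $O((k\log(1/\delta))^{3/2})$.
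\end{enumerate}
\end{theorem}

\begin{rem}
We have $\Lambda=O(1)$ if $p$ is fixed, or if $\delta$ is fixed. Take $\delta=k^{-\beta}$. Over $\F_2$, the message is recovered from $k+e$ outputs by $O(k)$ XORs, except with probability $2^{-e}+k^{-\beta}$. Over a field of characteristic $2$ with $q\ge k^{\beta}+1$, exactly $k$ outputs suffice, except with probability $2k^{-\beta}$. We do not claim that one realization of the code works for all sets $\cJ$, or that the preparation takes linear time.
\end{rem}

\noindent\textbf{Probabilistic construction of the sparse forms:} \textit{For every $i\ge1$, draw points $a_i,b_i$ on a circle, uniformly and independently. The points $a_1,\dots,a_{3k},b_1,\dots,b_k$ are the break points. They divide the circle into $4k$ arcs. View $\by\in\F^{4k}$ as a function that is constant on each arc, and let $\Delta\by(a)=\by(a+)-\by(a-)$ be its jump at a break point $a$. Define}
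\begin{equation}\label{eq:phi}
\phi_i(\by)=\begin{cases}
\Delta\by(a_i)-\Delta\by(b_i) & \text{if } i\le k,\\
\Delta\by(a_i)-\by(b_i) & \text{if } k<i\le 3k,\\
\by(a_i)-\by(b_i) & \text{if } i>3k.
\end{cases}
\end{equation}
We call these forms of type I, II and III. They have $4$, $3$ and $2$ terms, respectively, and depend only on the order of the points. Types I and II will be checks, and type III will give the outputs. When $k$ outputs are received, the types occur in the ratio $1:2:1$. At this ratio, the number of symbols waiting to be processed by a peeling decoder has no drift. The ideal soliton distribution~\cite{lt} and the ensembles of~\cite{psu,ara} rest on the same principle. Here the degrees are bounded, and the fluctuations reduce to sampling without replacement. This yields the following proposition, which is the main step and is proved in Appendix~\ref{app:gap}.

\begin{prop}\label{prop:gap}
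There is an absolute constant $C_0\ge1$ such that, for all $k,\lambda\ge1$, the following holds with probability at least $1-2^{-\lambda}$. The $4k\times4k$ matrix of $\phi_1,\dots,\phi_{4k}$ has a triangular submatrix with diagonal entries $\pm1$ and of order at least $4k-C_0\sqrt{k\lambda}$, and a randomized procedure finds it in time $O(k\log(2k))$.
\end{prop}

This matrix may be singular, and the rest of the code repairs its rank. We set
\begin{align*}
&\lambda=\lceil\log(1/\delta)\rceil+3,\quad g=\lceil C_0\sqrt{k\lambda}\,\rceil,\quad h=g+2\lambda,\\
&D=\lceil k^{3/4}\rceil,\quad d=\lceil5\beta+10\rceil .
\end{align*}
Since $h=O(\sqrt{k\log k})$ and $2^{-\lambda}\ge k^{-\beta}/16$, there is $k_0=k_0(\beta)$ such that for $k\ge k_0$,
\begin{equation}\label{eq:large}
h\le k,\qquad h\,(h/D)^d\le k^{1-d/5}\le2^{-\lambda}.
\end{equation}
A \emph{sparse vector} is the concatenation of $d$ independent, uniformly chosen unit vectors of length $D$.

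\noindent\textbf{The precode and the outputs:} \textit{Draw the following, independently of each other and of the points: sparse vectors $\bm{\sigma}_1,\bm{\sigma}_2,\dots$; a $dD\times(4k+h)$ matrix $\mathsf{Q}$ with independent sparse columns; uniform Toeplitz matrices $\mathsf{T}_1\in\F_p^{h\times dD}$ and $\mathsf{T}_2\in\F_p^{g\times dD}$; and a uniform matrix $\mathsf{R}\in\F^{2\lambda\times dD}$. For $\bx=(\by,\bm{u})\in\F^{4k}\times\F^{h}$, let}
\begin{equation}\label{eq:f}
f_i(\bx)=\phi_i(\by)+\bm{\sigma}_i^{\top}\mathsf{T}_1^{\top}\bm{u}.
\end{equation}
\textit{The precode $\cP$ is the space of all $\bx$ that satisfy}
\begin{equation}\label{eq:precode}
f_i(\bx)=0\ \ (i\le3k),\quad \mathsf{T}_2\mathsf{Q}\bx=\mathbf{0},\quad \mathsf{R}\mathsf{Q}\bx=\mathbf{0}.
\end{equation}
\textit{The message is mapped linearly to a vector $\bx\in\cP$, as specified in the proof below, and the $j$th output is $f_{3k+j}(\bx)$.}

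There are $3k+h$ equations in~\eqref{eq:precode}, so $\dim\cP\ge k$. We need two more tools, which are proved in Appendices~\ref{app:solve} and~\ref{app:hash}. The first combines approximate triangulation~\cite{ru} with the table method of Lupanov~\cite{lupanov}. The second collects elementary facts on linear hashing.

\begin{prop}\label{prop:solve}
Let $\mathsf{M}=\left[\begin{smallmatrix}\mathsf{M}_{11}&\mathsf{M}_{12}\\ \mathsf{M}_{21}&\mathsf{M}_{22}\end{smallmatrix}\right]$ have full column rank and be given by a program of $O(k)$ operations. Suppose that $\mathsf{M}_{11}$ is invertible and triangular with $O(k)$ non-zero entries, that $\mathsf{M}_{22}$ has $\gamma\ge\sqrt{k}$ columns and $O(\gamma)$ rows, and that all entries of $\mathsf{M}$ lie in $\F_p$, except in at most $\rho$ of the lower rows. Then a program that computes $\bx$ from $\mathsf{M}\bx$ with
\[
O\left(k+\gamma\rho+\gamma^2/\max\{1,\log_pk\}\right)
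\]
operations can be found in time $O(k\gamma+\gamma^3)$.
\end{prop}

\begin{lemma}\label{lem:hash}
Let $\cV\subseteq\F_p^{N}$ be a fixed subspace of dimension $\nu$.
\begin{enumerate}
\item[(a)] A $dD\times N$ matrix with independent sparse columns is injective on $\cV$ with probability at least $1-\nu(\nu/D)^d$.
\item[(b)] A uniform $\mu\times N$ Toeplitz matrix over $\F_p$ has rank $\min\{\mu,\nu\}$ on $\cV$ with probability at least $1-2^{-|\mu-\nu|}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $e>\lambda$, the decoder keeps only $k+\lambda$ outputs. By~\eqref{eq:dense}, this adds at most $P_\lambda<2^{-\lambda}$ to the bound on the failure probability. We may thus assume that $e\le\lambda$. For $k<k_0$ the dense code has the required properties, so let $k\ge k_0$.

\emph{Cost of the forms.} A Toeplitz matrix is applied by multiplying by a fixed polynomial. For degree $N$, this takes $O(N\log N\log\log N)$ operations over any field~\cite{ck}. Since $dD=O(k^{3/4})$ and $\lambda=O(\log k)$, each of $\mathsf{T}_1^{\top}$, $\mathsf{T}_2$, $\mathsf{Q}$ and $\mathsf{R}$ is applied with $O(k)$ operations. Once $\bx$ and $\mathsf{T}_1^{\top}\bm{u}$ are available, each $f_i(\bx)$ takes $O(1)$ operations.

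\emph{Encoding.} Suppose that the event of Proposition~\ref{prop:gap} holds. Otherwise we set $\bx=\mathbf{0}$ and count a failure, which has probability at most $2^{-\lambda}$. Take a triangular submatrix of order exactly $4k-g$. Then $\bx$ is determined by $f_1(\bx),\dots,f_{4k}(\bx)$ and the $g+h$ coordinates outside this submatrix. Hence these coordinates and the $k$ forms $f_{3k+1},\dots,f_{4k}$ span the dual space of $\cP$. Choose a basis $\psi_1,\dots,\psi_{k'}$ among them. Since $k'=\dim\cP\ge k$, at most $g+h$ of the $k$ forms are left out.

The message is mapped to the unique $\bx\in\cP$ for which $\psi_1(\bx),\dots,\psi_k(\bx)$ are the message symbols and $\psi_j(\bx)=0$ for $j>k$. The matrix formed by~\eqref{eq:precode} and $\psi_1,\dots,\psi_{k'}$ has full column rank. From the triangular submatrix, delete the rows that were left out and the columns of their diagonal entries. What remains is triangular. Proposition~\ref{prop:solve} now applies with $\rho=2\lambda$ and $g+h\le\gamma\le2(g+h)$. As $\gamma^2=O(k\lambda)$ and $\gamma\rho=O(k)$, the vector $\bx$ is computed with $O(\Lambda k)$ operations. This proves the first property.

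\emph{Rank.} Let $\mathcal{I}=[3k]\cup\{3k+j:j\in\cJ\}$. Let $\mathsf{M}$ be the matrix whose rows are the $f_i$ with $i\in\mathcal{I}$ and the rows of $\mathsf{T}_2\mathsf{Q}$ and $\mathsf{R}\mathsf{Q}$. We expose the random choices one after another, working over $\F_p$. Given the preceding statements, each of the following fails with probability at most $2^{-\lambda}$.
\begin{enumerate}
\item[(i)] A triangular submatrix of order $4k-g$ with diagonal $\pm1$ is found in the matrix of $(\phi_i)_{i\in\mathcal{I}}$. This is Proposition~\ref{prop:gap} for the first $k$ positions of $\cJ$, since the pairs $(a_i,b_i)$ are i.i.d. The left kernel $\mathcal{K}$ of this matrix then has dimension at most $g+e\le h-\lambda$.
\item[(ii)] The map $\bm{\eta}\mapsto\sum_{i\in\mathcal{I}}\eta_i\bm{\sigma}_i$ is injective on $\mathcal{K}$, by Lemma~\ref{lem:hash}(a) and~\eqref{eq:large}.
\item[(iii)] $\mathsf{T}_1$ is injective on the image of $\mathcal{K}$, by Lemma~\ref{lem:hash}(b). By~\eqref{eq:f}, the $4k+e$ forms $(f_i)_{i\in\mathcal{I}}$ are then linearly independent. Their common kernel $\cV$ has dimension $h-e\ge g+\lambda$.
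\item[(iv)] $\mathsf{Q}$ is injective on $\cV$, by Lemma~\ref{lem:hash}(a) and~\eqref{eq:large}.
\item[(v)] $\mathsf{T}_2$ has rank $g$ on $\mathsf{Q}\cV$, by Lemma~\ref{lem:hash}(b).
\end{enumerate}
Ranks do not change when $\F_p$ is extended to $\F$. Thus the rows of $\mathsf{M}$ other than $\mathsf{R}\mathsf{Q}$ have a common kernel of dimension $2\lambda-e$ over $\F$, on which $\mathsf{Q}$ is injective. On this kernel, $\mathsf{R}\mathsf{Q}$ acts as a uniform $2\lambda\times(2\lambda-e)$ matrix. Since $2\lambda\le k$, the conditional probability that $\mathsf{M}$ has full column rank is
\[
\prod_{i=e+1}^{2\lambda}\left(1-q^{-i}\right)\ge1-P_e .
\]

\emph{Decoding.} The vector $\mathsf{M}\bx$ consists of the received outputs and zeros. Proposition~\ref{prop:solve}, with $\gamma=g+h$ and $\rho=2\lambda$, gives in time $O((k\lambda)^{3/2})$ a program that recovers $\bx$ with $O(\Lambda k)$ operations. Evaluating $\psi_1,\dots,\psi_k$ takes $O(k)$ more. The total failure probability is at most $P_e+7\cdot2^{-\lambda}\le P_e+\delta$, which proves Theorem~\ref{thm:main}.
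\end{proof}

\section{Distributed Scheme}\label{sec:scheme}
We now apply Theorem~\ref{thm:main} with the largest possible value of $k$.

\begin{theorem}\label{thm:scheme}
Fix $\beta>0$ and the characteristic $p$. Let $1\le L\le n/2$ and $k=n-L\ge2$. In the model of Section~\ref{sec:model}, there is a scheme that returns each of the $T$ products in its own time-slot, and all of them are correct with probability at least $1-n^{-\beta}-O(L\log(n)/q)$. After an offline phase, the server stores $O(n)$ vectors of length $c$, besides its keys and its decoder, and runs for a total time of
\[
O\left(T(r+c)+Lc\log n+L(n\log n)^{3/2}\right).
\]
\end{theorem}

The first term is the time needed to read the vectors and write the products. The other two do not grow with $T$. The next three subsections describe the scheme and prove the theorem.

\subsection{Generator Matrix for Encoding}
Take the code of Theorem~\ref{thm:main} with $\delta=n^{-\beta-1}$. Since $n\le k^2$, this is allowed for the exponent $2\beta+2$, and $\Lambda=O(1)$. Let $\mathsf{G}\in\F^{k\times n}$ be the generator matrix of the first $n$ outputs. Split $\mathbf{B}$ into blocks $\mathbf{B}_1,\dots,\mathbf{B}_k$ of $s$ rows, and give worker $w$ the matrix
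\[
\mathbf{W}^{(w)}=\sum\nolimits_{j=1}^{k}\mathsf{G}_{j,w}\mathbf{B}_j .
\]
The server also draws independent uniform keys $\bm{\kappa}_w\in\F^s$ and stores the vectors $\bm{\kappa}_w^{\top}\mathbf{W}^{(w)}$. Once the code has been drawn, all this takes $O(rc)$ operations.

\subsection{Group Testing for Identifying the Attacked Workers}
We pool the test of Freivalds~\cite{freivalds}, which is applied to single workers in~\cite{tang}. For $\cU\subseteq[n]$, let
\begin{equation}\label{eq:test}
\Gamma_t(\cU):=\sum_{w\in\cU}\bm{\kappa}_w^{\top}\tilde{\mathbf{a}}_t^{(w)}-\Big(\sum_{w\in\cU}\bm{\kappa}_w^{\top}\mathbf{W}^{(w)}\Big)\mathbf{v}_t .
\end{equation}
The test on $\cU$ is positive if $\Gamma_t(\cU)\ne0$.

\noindent\textbf{Testing procedure:} \textit{The server seats workers $1,\dots,k$ at the leaves of a binary tree of depth $\lceil\log k\rceil$, and identifies a vertex with the workers below it. In each time-slot, it repeats the following while the root is positive. It descends from the root, moving to the left child if that child is positive and to the right child otherwise. It permanently discards the worker at the leaf reached, and seats there the first worker not yet used.}

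The next lemma is proved in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
No reliable worker is ever discarded. Moreover, there are $k$-sets $\cJ_t\subseteq[n]\setminus\cL_t$, $t\in[T]$, which depend only on $\cL_1,\dots,\cL_T$ and take at most $L+1$ distinct values, such that with probability at least $1-L(1+\lceil\log k\rceil)/q$, the workers seated at the end of every time-slot $t$ are those in $\cJ_t$.
\end{lemma}

\noindent\textbf{Computational Cost of Identification:} Each vertex stores its two sums in~\eqref{eq:test}. The scalar sums are computed in time $O(r)$ per time-slot, after which a test takes time $O(c)$. Discarding a worker takes $O(\log k)$ tests and updates along one path, that is, time $O(s+c\log k)$. The total is $O(T(r+c)+Lc\log n)$.

\subsection{Decoding}
The correct results in time-slot $t$ are, entry by entry, the outputs of the code for the message $(\mathbf{B}_1\mathbf{v}_t,\dots,\mathbf{B}_k\mathbf{v}_t)$. The server runs the decoding program of the seated set on them. The sets $\cJ_t$ are independent of the code. By Theorem~\ref{thm:main} with $e=0$, Lemma~\ref{lem:test} and the union bound, the error probability is at most
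\[
(L+1)\left(n^{-\beta-1}+\frac{1}{q-1}\right)+\frac{L(1+\lceil\log k\rceil)}{q},
\]
which is at most $n^{-\beta}+O(L\log(n)/q)$.

\noindent\textbf{Computational Cost of Decoding:} Each time-slot takes $O(ks)=O(r)$ operations. At most $L+1$ programs are prepared, each in time $O((n\log n)^{3/2})$. Adding the cost of identification proves Theorem~\ref{thm:scheme}.

\appendices

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
We may assume that $\lambda\le k$, since otherwise the claim is trivial for $C_0\ge4$. It suffices to prove it with failure probability $O(2^{-\lambda})$, because a constant can then be added to $\lambda$.

Given a set of \emph{seed} arcs, call them known and apply the following \emph{peeling} rule: if the arcs of all but one of the terms of some $\phi_i$, $i\le4k$, are known, then the arc of the last term becomes known. A newly known arc occurs in only one term of that $\phi_i$, so its coefficient is $\pm1$. The forms used and the arcs obtained thus give a triangular submatrix. We will find $O(\sqrt{k\lambda})$ seeds from which all arcs become known.

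\subsection*{Step 1: A uniform pairing}
Call each $i\in[4k]$ a \emph{node}. Each of the $N=8k$ points $a_i,b_i$ has two sides, which we call \emph{ports}, so each node has four ports. A port lies in an arc, and belongs to the term of $\phi_i$ that reads $\by$ there. The two ports of a break point belong to different terms. Those of any other point belong to the same term. We label the two ports of each point by a fair coin.

Read the points clockwise from a fixed origin. Their order and their orientations are uniform. Following the Feller coupling~\cite{abt}, place a \emph{cut} after the $j$th point with probability $1/(2(N-j)+1)$, independently for $j\in[N]$. The cuts divide the points into runs. If there is no cut after the $j$th point, pair its right port with the left port of the next point. These two ports lie in the same arc. If there is a cut, pair it with the left port of the first point of its run, and declare the arcs of both ports to be seeds.

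When the right port of the $j$th point is paired, there are $2(N-j)+1$ other unpaired ports, and each is equally likely to be chosen. Hence the pairing is uniform on the $16k$ ports. The number of cuts satisfies
\[
\E\left[2^{N_{\rm cut}}\right]=\prod_{j=0}^{N-1}\left(1+\frac1{2j+1}\right)\le2N .
\]
So, except with probability $2^{-\lambda}$, the cuts create at most $2(\lambda+\log(2N))=O(\sqrt{k\lambda})$ seeds.

\subsection*{Step 2: Exploration}
A port is \emph{sleeping}, \emph{active} or \emph{removed}, and initially all are sleeping. When a sleeping port is \emph{hit}, it stops sleeping, and the other port of its term, if any, becomes active. If all terms of the node but one have now been hit, the ports of the last term become active too. A node of type I, II or III has no sleeping port left after exactly $3$, $2$ or $1$ hits, respectively. There are thus $3k+4k+k=8k$ hits in total.

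Let $m$ be the number of hits still to be made. For $0\le j\le J:=\lfloor\log(8k)\rfloor$, \emph{phase} $j$ consists of the steps that begin with $2^j\le m<2^{j+1}$. An active port is \emph{fresh} until the end of the phase in which it became active, and \emph{stale} afterwards. While $m>0$, we perform one of the following steps.
\begin{itemize}
\item If there is a fresh port, take one and reveal its partner. If the partner is sleeping, hit it. If it is active, the step is a \emph{collision}. In both cases remove the two ports.
\item Otherwise, \emph{restart}: choose a uniform sleeping port, declare its arc a seed, hit the port and make it active.
\end{itemize}
By induction, every port that is not sleeping lies in an arc that peeling makes known. At the end no port is sleeping, so all arcs are known. After sorting the points, the procedure takes linear time. It remains to bound the number $N_{\rm res}$ of restarts.

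At each step, the pairing is uniform on the ports that have not been removed. Hence every hit falls on a uniform sleeping port, whatever the past. We may therefore draw the sequence of hits first, and then use independent coins to decide which steps are collisions, and with which ports. As in~\cite{jl}, we draw this sequence with clocks. Give the ports i.i.d.\ uniform clocks in $[0,1]$, scan them in increasing order, and hit each port that is still sleeping.

Let $Z_m$ be the number of sleeping ports when $m$ hits remain, so that $m\le Z_m\le4m$. Define
\[
S_m:=2m-Z_m,\qquad U_j:=\max_{m<2^{j+1},\,m\le 8k}|S_m| .
\]
These depend only on the clocks. Note that $S_{8k}=S_0=0$ and $U_j\le4\cdot2^j$.

\subsection*{Step 3: The fluctuations of $S_m$}
We show that, except with probability $O(2^{-\lambda})$,
\begin{equation}\label{eq:sumU}
\sum\nolimits_{j=0}^{J}(U_j+1)=O(\sqrt{k\lambda}).
\end{equation}
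A node contributes to $S_m$ twice its number of remaining hits, minus its number of sleeping ports. Let $\cX$ be the set of nodes of type II whose first hit is at their break point. The contributions are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & no hit & one hit & more hits\\ \hline
type I & $2$ & $1$ & $0$\\
type II, in $\cX$ & $0$ & $-1$ & $0$\\
type II, not in $\cX$ & $0$ & $0$ & $0$\\
type III & $-2$ & $0$ & --
\end{tabular}
\end{center}
Let $\tau_i<\tau_i'$ be the two smallest clocks of node $i$. The first hit occurs at $\tau_i$. For nodes of type I and nodes in $\cX$ it activates no port, so the second hit occurs at $\tau_i'$. At clock time $\tau$, we thus have
\begin{equation}\label{eq:twosums}
S_m=\sum_{i:\,\tau_i>\tau}\xi_i+\sum_{i:\,\tau_i'>\tau}\xi_i',
\end{equation}
where $(\xi_i,\xi_i')$ is $(1,1)$, $(1,-1)$, $(0,0)$ and $(-2,0)$ in the four rows of the table. In particular, $\sum_i\xi_i=-\sum_i\xi_i'=|\cX|-k$.

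The size of $\cX$ is $\mathsf{Bin}(2k,1/2)$. By Hoeffding's inequality, $\big||\cX|-k\big|\le\sqrt{k\lambda}$ except with probability $2\exp(-\lambda)$. Fix such an $\cX$. The pairs $(\tau_i,\tau_i')$ are i.i.d.\ and independent of $\cX$. Hence the non-zero $\xi_i$, listed by decreasing $\tau_i$, are in uniformly random order. The same holds for the non-zero $\xi_i'$, listed by decreasing $\tau_i'$. Each list has at least $k$ entries, so its mean is at most $\sqrt{\lambda/k}$ in absolute value. The two sums in~\eqref{eq:twosums} are initial sums of these lists. Each has at most $m$ non-zero terms, because a node that contributes such a term still awaits a hit.

We use a standard maximal inequality. If $X_1,\dots,X_M$ is a uniformly random ordering of numbers in $[-2,2]$ with mean $\mu$, then for $m\ge1$ and $\theta>0$,
\begin{equation}\label{eq:maximal}
\max_{i\le\min\{m,M\}}\left|X_1+\dots+X_i-i\mu\right|\le\sqrt{128\,m\theta}
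\end{equation}
except with probability $4\exp(-\theta)$. Indeed, the mean $\mu_i$ of $X_{i+1},\dots,X_M$ is a martingale, whose increments are at most $8/M$ in absolute value for $i\le M/2$. Also, $X_1+\dots+X_i-i\mu=(M-i)(\mu-\mu_i)$. The maximal form of Azuma's inequality covers $i\le M/2$, and reversing the order covers $i>M/2$.

Apply~\eqref{eq:maximal} to both lists with $m=2^{j+1}$ and $\theta=\lambda+J-j$, for every $j$. The failure probabilities sum to $O(\exp(-\lambda))$. Outside these events,
\[
U_j\le32\sqrt{2^{j}(\lambda+J-j)}+2^{j+2}\sqrt{\lambda/k}.
\]
Summing over $j\le J$, with $2^J\le8k$, gives~\eqref{eq:sumU}.

\subsection*{Step 4: Counting the restarts}
A hit that activates $\nu$ other ports changes $S_m$ by $\nu-1$. It changes the number of active ports by $\nu+1$ if it is a restart, and by $\nu-1$ otherwise. A collision removes two active ports. This has two consequences.

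First, every phase begins with a restart, and no port is fresh just before a restart. Counting from the latest restart, we see that there are never more than $2U_j+2$ fresh ports in phase $j$. Hence at most $\sum_j(2U_j+2)$ ports ever become stale.

Second, since $S_{8k}=S_0$, the number $N_{\rm res}$ equals the number of collisions plus half the number of ports that are active at the end. The latter ports are stale, and a collision with a stale port removes that port. Therefore,
\begin{equation}\label{eq:res}
N_{\rm res}\le N_{\rm ff}+\sum\nolimits_{j}(2U_j+2),
\end{equation}
where $N_{\rm ff}$ counts the collisions between two fresh ports.

Condition on the clocks, and let $m$ belong to phase $j$. The odds that a revealed partner is fresh rather than sleeping are at most
\[
\frac{2U_j+1}{Z_m}\le\zeta_j:=\frac{2U_j+1}{2^j}\le9 .
\]
Let $Y_m$ count the collisions between two fresh ports while $m$ hits remain. Given the earlier steps, $Y_m\ge i$ has probability at most $(\zeta_j/(1+\zeta_j))^i$. The conditional mean of $(19/18)^{Y_m}$ is thus at most $(1-\zeta_j/18)^{-1}\le\exp(\zeta_j/9)$. Phase $j$ has at most $2^j$ values of $m$, and so
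\[
\E\left[(19/18)^{N_{\rm ff}}\,\middle|\,\text{clocks}\right]\le\exp\Big(\frac19\sum\nolimits_j(2U_j+1)\Big).
\]
By Markov's inequality, $N_{\rm ff}=O(\lambda+\sum_j(U_j+1))$ except with probability $2^{-\lambda}$. Together with~\eqref{eq:sumU}, \eqref{eq:res} and $\lambda\le k$, this gives $N_{\rm res}=O(\sqrt{k\lambda})$ except with probability $O(2^{-\lambda})$. Adding the seeds of Step~1 proves Proposition~\ref{prop:gap}.

\section{Proof of Proposition~\ref{prop:solve}}\label{app:solve}
Split $\bx=(\bx_1,\bx_2)$ and $\mathsf{M}\bx=(\bm{b}_1,\bm{b}_2)$ according to the blocks, and let $\Sigma=\mathsf{M}_{22}-\mathsf{M}_{21}\mathsf{M}_{11}^{-1}\mathsf{M}_{12}$. Then,
\begin{align*}
\Sigma\bx_2&=\bm{b}_2-\mathsf{M}_{21}\mathsf{M}_{11}^{-1}\bm{b}_1,\\
\bx_1&=\mathsf{M}_{11}^{-1}(\bm{b}_1-\mathsf{M}_{12}\bx_2).
\end{align*}
Back substitution applies $\mathsf{M}_{11}^{-1}$ with $O(k)$ operations. The program for $\mathsf{M}$, with some inputs set to zero, applies $\mathsf{M}_{12}$ and $\mathsf{M}_{21}$. Since $\mathsf{M}$ has full column rank, so does $\Sigma$. Choose $\gamma$ of its rows that form an invertible matrix $\Sigma_0$. It remains to apply $\Sigma_0^{-1}$.

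All but at most $\rho$ rows of $\Sigma_0$ are over $\F_p$. Replace the others by unit rows so that the resulting matrix $\Sigma_1$ is invertible. Then $\Sigma_0^{-1}-\Sigma_1^{-1}=\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}$ has rank at most $\rho$, and is applied with $O(\gamma\rho)$ operations.

The matrix $\Sigma_1^{-1}$ is over $\F_p$. If $p>\gamma$, apply it directly with $\gamma^2$ operations; in this case $\log_pk<2$. Otherwise, divide its inputs into groups of at most $\ell=\lfloor\log_p\gamma\rfloor$ symbols. A group has at most $p^{\ell}\le\gamma$ combinations over $\F_p$, and all of them are computed with one operation each. Every output is a sum of one combination from each group. This takes at most $2\gamma\lceil\gamma/\ell\rceil$ operations, and $\ell\ge\max\{1,\log_pk\}/4$.

Finally, $\Sigma$ is computed column by column in time $O(k\gamma+\gamma^2)$. The rest of the preparation is Gaussian elimination in dimension $O(\gamma)$. This proves Proposition~\ref{prop:solve}.

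\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
(a) Choose a basis of $\cV$ that restricts to the identity matrix on some $\nu$ coordinates, and condition on the columns at all other coordinates. The images of the basis vectors are then independent sparse vectors, each shifted by a fixed vector. One image lies in the span of the earlier ones only if its sparse vector lies in a given subspace of dimension at most $\nu$. The projection of this subspace on each of the $d$ blocks contains at most $\nu$ unit vectors. The probability is therefore at most $(\nu/D)^d$, and the union bound gives the claim.

(b) Let $\mathsf{T}$ be the matrix. For a fixed $\bx\ne\mathbf{0}$, the linear map from the diagonals of $\mathsf{T}$ to $\mathsf{T}\bx$ is in echelon form and onto, so $\mathsf{T}\bx$ is uniform. The same holds for $\mathsf{T}^{\top}$. If $\mu\ge\nu$, some non-zero vector of $\cV$ is mapped to zero with probability at most $p^{\nu-\mu}$. If $\mu<\nu$, some non-trivial combination of the rows vanishes on $\cV$ with probability at most $p^{\mu-\nu}$. This proves Lemma~\ref{lem:hash}.

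\section{Proof of Lemma~\ref{lem:test}}\label{app:test}
By~\eqref{eq:answer} and~\eqref{eq:test},
\[
\Gamma_t(\cU)=\sum\nolimits_{w\in\cU\cap\cL_t}\bm{\kappa}_w^{\top}\mathbf{z}_t^{(w)} .
\]
The value at a vertex is the sum of the values at its children. A descent therefore visits only positive vertices, and ends at an attacked worker. In particular, at most $L$ workers are discarded, and a replacement is always available.

Consider the ideal run, in which a test is positive exactly when its set contains an attacked worker. This run depends only on $\cL_1,\dots,\cL_T$. Let $\cJ_t$ be its seated set at the end of time-slot $t$. Then $\cJ_t\cap\cL_t=\varnothing$, and the seated set changes at most $L$ times. The ideal run has at most $1+\lceil\log k\rceil$ positive tests per discarded worker. For each of them, $\Gamma_t(\cU)$ is uniform on $\F$, because the keys are uniform and independent of the noise. The actual run agrees with the ideal one unless one of these values is zero. The union bound proves Lemma~\ref{lem:test}.

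\end{document}
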